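\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sz}{\mathsf{z}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}\ }

\title{Deterministic Superlinear Speed-Up for Connectivity, MST, and MIS\\ with $n^{1/2+\eps}$ Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-machine model, the vertices of an $n$-vertex graph are spread evenly over $k$ machines joined by links of polylogarithmic bandwidth. The standard way to run one step of a vertex-centric algorithm on a dense graph is to tell every machine the value of every vertex, which takes $\tilde\Theta(n/k)$ rounds. Pandurangan, Robinson, and Scquizzato beat this bound for connectivity and minimum spanning tree (MST) with randomized sketches. They asked what can be done deterministically, and which other problems admit a speed-up superlinear in $k$.

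We show that the $n/k$ bound can be beaten deterministically, by one general method, once $k$ is polynomially larger than $\sqrt n$. For every fixed $\eps>0$ there is a (very small) $\delta>0$ such that, for $n^{1/2+\eps}\le k\le n$, every vertex can learn the exact weighted sum of its neighbors' values in $\tilde O(n/k^{1+\delta})$ rounds, on every graph. In the same range of $k$ we obtain deterministic $\tilde O(n/k^{1+\delta})$-round algorithms for connectivity, MST (each tree edge being output by some machine), maximal independent set, and maximal matching. We also obtain a randomized one for approximate single-source distances in unweighted undirected graphs. The main tool is a deterministic linear sketch built from the vanishing orders of polynomials along hyperplanes. The exponent $1/2$ is the limit of the method: for $k\le\sqrt n$, deterministic algorithms that are linear in the edge weights need $\tilde\Omega(n/k)$ rounds to compute these sums.
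\end{abstract}

\section{Introduction}

Large graphs are commonly processed by hashing their vertices to a cluster of machines and running a vertex-centric program, in which each vertex repeatedly aggregates the values of its neighbors. The $k$-machine model of Klauck et al.~\cite{KNPR15} measures the communication that this requires. Its central question is how the number of rounds scales with the number $k$ of machines.

Linear scaling is easy to obtain. In $\tilde O(n/k)$ rounds\footnote{$\tilde O(f)$ stands for $O(f\polylog n+\polylog n)$, and $\tilde\Omega(f)$ for $\Omega(f/\polylog n)$. Hidden constants may depend on fixed parameters such as $\eps$.} every machine can learn one word about each of the $n$ vertices, and then do any aggregation locally. To be polynomially faster, a machine must work without hearing about most of the vertices, although in a dense graph it is adjacent to all of them.

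Pandurangan, Robinson, and Scquizzato~\cite{PRS16} showed that this is possible for connectivity and MST, which they solved in an optimal $\tilde O(n/k^2)$ rounds. Their algorithm uses the graph sketches of Ahn, Guha, and McGregor~\cite{AGM12}. An edge is known to both of its endpoints, so it cancels when their sketches are added, and one can sample from the edges that remain. This is a randomized technique, and it is tailored to cuts. It does not tell a vertex how many of its neighbors are marked, or even whether any is. The paper~\cite{PRS16} closes by asking for the deterministic complexity of connectivity, and for other fundamental problems with superlinear scaling. On general graphs, the best published bound that we know of is still $\tilde O(n/k)$ for deterministic connectivity, and also for maximal independent set (MIS) even with randomness.

We address both questions for every $k\ge n^{1/2+\eps}$. In this range the aggregation step itself has superlinear speed-up. All vertices can learn exact sums over their neighborhoods, deterministically, while each machine sends and receives only $\tilde O(n^{1-\delta})$ words. Thus any vertex-centric algorithm that aggregates by sums for polylogarithmically many steps inherits a superlinear speed-up.

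\subsection{The Model}\label{sec:model}

There are $k$ machines, $2\le k\le n$, with a link between each pair. Computation proceeds in synchronous rounds, and a link carries $O(\polylog n)$ bits per round. A \emph{word} is $O(\log n)$ bits. Local computation is free; in our algorithms it takes polynomial time.

The input is an undirected graph $G$ on the vertex set $[n]$, possibly with integer edge weights of $O(\log n)$ bits. Each vertex has a \emph{home machine}, which knows the incident edges, their weights, and the home machines of the neighbors. A partition is \emph{balanced} if each machine is home to $\tilde O(n/k)$ vertices. The random vertex partition of~\cite{KNPR15,PRS16} is balanced with high probability (w.h.p.). Our upper bounds hold for every balanced partition, and we assume one throughout.

An instance of \emph{neighborhood sums} is specified over a field $\F=\F_p$, where $p>n$ is a prime of $O(\log n)$ bits. Each vertex $u$ holds a value $x_u\in\F$. Each ordered pair $(u,v)$ has a coefficient $A_{uv}\in\F$ that is known to both $u$ and $v$, and that is zero unless $u$ and $v$ are adjacent or equal. Every vertex $v$ must learn
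\[
(x^{\top}A)_v=\sum_u x_uA_{uv}.
\]
Taking $p$ large enough gives exact sums of polynomially bounded integers.

\subsection{Our Contributions and Techniques}

Fix $0<\eps\le 1/2$, and let $k\ge n^{1/2+\eps}$. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm for neighborhood sums that takes $\tilde O(n^{1-\delta}/k)$ rounds, for some $\delta=\delta(\eps)>0$. Since $k\le n$, this is $\tilde O(n/k^{1+\delta})$. In Section~\ref{sec:applications} we obtain a bound of the same form, in the same range of $k$, for the following problems:
\begin{itemize}
\item connected components and MST, deterministically, with each tree edge output by some machine (Theorem~\ref{thm:mst});
\item MIS and maximal matching, deterministically (Theorem~\ref{thm:mis});
\item $(1+\zeta)$-approximate single-source distances in unweighted graphs of any diameter, for any fixed $\zeta>0$, w.h.p.\ (Theorem~\ref{thm:sssp}).
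\end{itemize}

The neighborhood-sum algorithm is linear in the coefficients $A_{uv}$. In Section~\ref{sec:lower} we show that deterministic linear algorithms need $\tilde\Omega(n/k)$ rounds when $k\le\sqrt n$. For such algorithms, the threshold for superlinear speed-up of neighborhood sums is therefore at $k=n^{1/2}$.

The results concern the range in which superlinear speed-up exists, and the speed-up that we prove is small: $\delta=\eps^{O(1/\eps)}$. We do not obtain the deterministic $\tilde O(n/k^2)$ bound about which \cite{PRS16} asks. Our lower bound does not cover nonlinear algorithms or the graph problems listed above.

The algorithm combines three ideas.

\emph{1.\ Two-sided sketching.} Each entry of $A$ is known to the owner of its row and to the owner of its column. We split each term $x_uA_{uv}$ between the two owners, in such a way that the shares of a whole row, and those of a whole column, can be compressed. The compression must be very uneven. A machine can add up the sketches of its rows, so any polynomial saving suffices for rows. It must send a separate sketch for each of its roughly $n/k$ columns, so columns must shrink by a factor larger than $n/k$. For $k$ near $\sqrt n$, this means compressing a column with one entry per machine to almost nothing.

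\emph{2.\ Vanishing orders along hyperplanes.} We represent rows by hyperplanes and columns by derivatives of polynomials. Suppose that a polynomial vanishes to order $\nu$ on a hyperplane. Then, at a point of the hyperplane, its derivatives of order $\nu$ are determined up to scale by the slope. Consequently one differential operator can multiply by a prescribed function of the slope, for all hyperplanes through that point at once. The error involves only derivatives of lower order across the hyperplane.

\emph{3.\ Amplification.} Lowering an order by one saves very little. In a tensor power, however, each term either lowers many orders, or depends on very few coordinates of the row. Terms of the first kind are cheap for the row, by a large-deviation bound. Terms of the second kind are very cheap for the column.

\subsection{Related Work}

The Conversion Theorem of~\cite{KNPR15} gives $\tilde O(n/k)$-round algorithms for many problems. Randomized $\tilde O(n/k^2)$-round algorithms are known for connectivity and related cut problems~\cite{PRS16}, and for approximate PageRank~\cite{PRS18}. Konrad et al.~\cite{KPRR19} compute an MIS of an $m$-edge graph in $\tilde O(\min\{n/k,m/k^2\})$ rounds. Work-efficient PRAM algorithms can be simulated in $\tilde O((m+n)/k^2)$ rounds~\cite{AKP21}. These last two bounds do not beat $n/k$ when $m\ge nk$. Recent work gives a randomized $\tilde O(n/k^2)$-round algorithm for maximal matching in nearly regular graphs~\cite{MM26}.

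In the congested clique, MST has a deterministic constant-round algorithm with $O(m)$ communication~\cite{Now21}. In the one-round distributed sketching model, Robinson and Tan~\cite{RT26} show that deterministic connectivity needs $\Omega(n^{1/3})$ bits per vertex. Holm and Lolck~\cite{HL26} reduce the naive upper bound in that model from $n/2$ to about $n/3$. Their result is the closest to ours in spirit, since it turns the shared knowledge of edges into a deterministic saving. Our protocol uses several rounds, and its saving is polynomial.

Our sketch borrows from coding theory. Recovering a linear function of coded data from short messages is studied for regenerating codes, where interference alignment is used~\cite{CJMRS13}, and in~\cite{SW22}. Coded distributed computing~\cite{LMA18} trades replication for communication. Encoding data by the derivatives of a polynomial is the idea behind multiplicity codes~\cite{KSY14}. Assigning each term of an expansion to the party for which it is cheap goes back to the protocols of~\cite{BGKL03}, and also underlies~\cite{CLP17}. We use none of these results as a black box.

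\section{The Neighborhood-Sum Algorithm}\label{sec:algorithm}

This section proves the main theorem. We begin with a small example, then set up the communication, construct the sketch, and analyze the resulting algorithm.

\subsection{Overview of the Algorithm}

Work over $\F_2$ for the moment. Let the rows of $A$ be the points of the cube $\{0,1\}^t$, and let the columns be its $t$ directions. Suppose that the rows and a referee know $x$, but the columns do not. For each cube edge $\{u,u'\}$ in direction $v$, column $v$ reports $A_{uv}+A_{u'v}$. If this is zero, then both $u$ and $u'$ know the contribution $(x_u+x_{u'})A_{uv}$ of that edge to the $v$-th output. Each row reports the sum of this quantity over its $t$ edges. Adding the row reports over the half-cube $u_v=0$ cancels all edges except those in direction $v$, just as in a graph sketch, and leaves the $v$-th output. Nonzero column reports only add corrections that the referee can compute. Columns have been compressed by a factor of $2$, and rows by a factor of $t$.

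For our purposes we need much more. With $R$ rows and $R^{1+O(1/d)}$ columns, where $d$ is any fixed integer, we compress each column to $R^{O(1/d)}$ words and still compress each row by a polynomial factor (Sections~\ref{sec:local} and~\ref{sec:sketch}). We then arrange the machines in groups of size $R$ slightly below $\sqrt n$. A group is small enough to share its part of $x$, and the sketches are decoded by proxy machines (Section~\ref{sec:time}).

\subsection{Communication via Fixed Exchanges}

An \emph{exchange} is a communication step for which all machines know in advance how many words each machine sends to each other machine. Its \emph{load} is the largest number of words that a machine sends or receives. The following routing argument is standard (see~\cite{DLP12}).

\begin{lemma}\label{lem:route}
An exchange of load $\Lambda$ can be performed deterministically in $O(\lceil\Lambda/k\rceil)$ rounds.
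\end{lemma}

\begin{proof}
The words form a bipartite multigraph of maximum degree $\Lambda$ between senders and receivers. By K\H{o}nig's theorem it has a proper edge coloring with $\Lambda$ colors, and all machines compute the same one. Send each word of color $j$ through machine $j\bmod k$. In each of the two hops, a link carries at most $\lceil\Lambda/k\rceil$ words in each direction.
\end{proof}

The machines need not know the whole partition. The next lemma replaces it with a layout that they all know.

\begin{lemma}\label{lem:slots}
After $O(\log n)$ rounds of deterministic preprocessing, every instance of neighborhood sums reduces, without communication, to a product $x^{\top}A$ of the following form. Each machine owns $N=\tilde O(n/k)$ rows and $N$ columns, in positions known to all. The owner of a row knows the corresponding entry of $x$, and each entry of $A$ is known to the owners of its row and column. The owner of a column must learn the corresponding entry of the product.
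\end{lemma}

\begin{proof}
In one round the machines learn the largest number $N_0$ of vertices on a machine. Under a universal hash function $[n]\to[2N_0]$, a vertex is \emph{isolated}, meaning that it collides with no other vertex of its machine, with probability at least $1/2$~\cite{CW79}. Hence some function in the family isolates half of any given set of the machine's vertices. By a greedy search, each machine finds $\lceil\log_2 n\rceil+1$ functions such that each of its vertices is isolated by at least one. It sends their $O(\log n)$-bit descriptions to all machines.

A \emph{slot} of a machine is a pair consisting of one of its functions and a hash value. It contains the machine's vertices with that hash value. Slots are the new rows and columns. The entry for slots $\sigma,\sigma'$ is $\sum_{u\in\sigma,v\in\sigma'}A_{uv}$, and both owners can compute it. For each vertex $u$, its home machine picks one slot containing only $u$ and gives it the value $x_u$. All other slots get the value zero. The output at the slot picked for $v$ is then $\sum_ux_uA_{uv}$.
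\end{proof}

\subsection{Vanishing Orders Along Hyperplanes}\label{sec:local}

Fix an integer $d\ge2$, and put
\[
a=d^{4d},\qquad D=ad^2(d+1).
\]
These are constants, and $D+1\le a^{1+1/d}$. Assume that $p>D$. For $g\in\mathbb N^d$, where $\mathbb N$ includes zero, write $|g|$ for the sum of its entries. Define
\[
\Xi=\{0,\dots,a-1\}^d,\qquad
\Gamma=\{(g,\nu)\in\mathbb N^d\times\mathbb N: |g|+\nu\le D\}.
\]

Let $\cP$ be the space of polynomials over $\F$ of total degree at most $D$ in the variables $\sg=(\sg_1,\dots,\sg_d)$ and $\sz$. Each $\xi\in\Xi$ defines a hyperplane, the zero set of
\[
\ell_\xi=\sz-\langle\xi,\sg\rangle.
\]
Let $F_\xi(j)$ be the space of linear functionals on $\cP$ that vanish on all multiples of $\ell_\xi^{j+1}$ in $\cP$.

By a linear change of variables, the polynomials $\sg^g\ell_\xi^\nu$ with $(g,\nu)\in\Gamma$ form a basis of $\cP$. Call the dual basis the \emph{$\xi$-basis}, and say that its element indexed by $(g,\nu)$ has \emph{order} $\nu$. Then $F_\xi(j)$ is spanned by the elements of the $\xi$-basis of order at most $j$.

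For $\gamma=(g,\nu)\in\Gamma$, define the functional
\[
\lambda_{\xi,\gamma}(P)=(\partial_{\sz}^{\nu}P)\bigl(g,\langle\xi,g\rangle\bigr).
\]
It takes a derivative of order $\nu$ at a zero of $\ell_\xi$, so it belongs to $F_\xi(\nu)$.

\begin{lemma}\label{lem:local}
Let $\gamma=(g,\nu)\in\Gamma$ with $\nu\ge ad$, and let $f:\Xi\to\F$ be any function. There are functionals $\omega_z$, one for each $z\in\F$, such that for every $\xi\in\Xi$,
\[
\omega_{\langle\xi,g\rangle}\in F_\xi(\nu)
\qquad\text{and}\qquad
f(\xi)\lambda_{\xi,\gamma}-\omega_{\langle\xi,g\rangle}\in F_\xi(\nu-1).
\]
\end{lemma}

\begin{proof}
By interpolation on the grid, write $f(\xi)=\sum_{e\in\Xi}c_e(-\xi)^e$. Each exponent satisfies $|e|\le ad\le\nu$. Set
\[
\omega_z(P)=\sum_{e\in\Xi}c_e\,\bigl(\partial_{\sg}^{e}\partial_{\sz}^{\nu-|e|}P\bigr)(g,z).
\]
Let $z=\langle\xi,g\rangle$, so that $\ell_\xi(g,z)=0$. All the derivatives above have order $\nu$, and hence $\omega_z\in F_\xi(\nu)$.

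Now let $P=\ell_\xi^\nu Q$. In the product rule for a derivative of order $\nu$, the only term that survives at $(g,z)$ is the one in which every differentiation falls on $\ell_\xi^\nu$. Therefore
\[
\bigl(\partial_{\sg}^{e}\partial_{\sz}^{\nu-|e|}P\bigr)(g,z)=\nu!\,(-\xi)^e\,Q(g,z).
\]
It follows that $\omega_z(P)=f(\xi)\,\nu!\,Q(g,z)=f(\xi)\lambda_{\xi,\gamma}(P)$, which is the second claim.
\end{proof}

Although $f$ is arbitrary on $a^d$ points, the functional that replaces it depends on $\xi$ only through $\langle\xi,g\rangle$. This quantity takes at most $aD$ values.

\subsection{Row and Column Sketches}\label{sec:sketch}

We now amplify Lemma~\ref{lem:local}. For a finite set $\cC$ and $v\in\cC$, let $\mathbf e_v\in\F^{\cC}$ denote the corresponding unit vector.

\begin{lemma}\label{lem:split}
Let $c=1/(4d^3D^2\ln a)$, let $t$ be a sufficiently large multiple of $d$, and let $R=a^{dt}$. There are sets $\cR$ and $\cC$ of sizes $R$ and $C$, with $R\le C\le R^{1+3/d}$, and subspaces $E_u\subseteq\F^{\cC}$ for $u\in\cR$ and $W_v\subseteq\F^{\cR}$ for $v\in\cC$, such that
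\[
\dim E_u\le CR^{-c},\qquad \dim W_v\le R^{6/d},
\]
and the following holds. For every $x\in\F^{\cR}$ there are vectors $\phi_{uv},\psi_{uv}\in\F^{\cC}$ with
\begin{equation}\label{eq:split}
x_u\mathbf e_v=\phi_{uv}+\psi_{uv}\qquad(u\in\cR,\ v\in\cC),
\end{equation}
where $\phi_{uv}\in E_u$, and where each coordinate of $\psi_{uv}$, as a function of $u$, belongs to $W_v$.
\end{lemma}

\begin{proof}
Put $\tau=t/d$.

\paragraph{Rows and columns}
Let $\cR=\Xi^t$. For $v=(\gamma_1,\dots,\gamma_t)\in\Gamma^t$ with $\gamma_i=(g_i,\nu_i)$, call $\sum_i\nu_i$ the \emph{order} of $v$. Call coordinate $i$ \emph{low} if $\nu_i<ad$.

Let $\mu$ be the mean of $\nu$ for a uniform $(g,\nu)\in\Gamma$. Each value of $\nu$ occurs at most $\binom{D+d}{d}$ times in $\Gamma$, and $|\Gamma|=\binom{D+d+1}{d+1}$. Hence
\[
\Pr(\nu<ad)\le\frac{ad(d+1)}{D+d+1}\le\frac1d.
\]
By the law of large numbers, for large $t$ at least half of the elements of $\Gamma^t$ have at most $2\tau$ low coordinates and order at most $\mu t+\tau/2$. There are at most $Dt+1$ possible orders. So for some $L\le\mu t+\tau/2$, the set $\cC$ of elements with order exactly $L$ and at most $2\tau$ low coordinates has size
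\begin{equation}\label{eq:columns}
C\ge\frac{|\Gamma|^t}{2(Dt+1)}.
\end{equation}
The set $\Gamma$ contains $\{0,\dots,a-1\}^{d+1}$, and $|\Gamma|\le(D+1)^{d+1}\le a^{d+3}$. Thus $R\le C\le R^{1+3/d}$ for large $t$.

\paragraph{Representing the unit vectors}
For $\gamma=(g,\nu)\in\Gamma$, let
\[
P_\gamma=\frac{\sz^\nu}{\nu!}\binom{D-\nu-\sg_1-\dots-\sg_d}{D-\nu-|g|}\prod_{j=1}^d\binom{\sg_j}{g^{(j)}},
\]
where $g^{(j)}$ is the $j$-th entry of $g$. This polynomial lies in $\cP$, as $p>D$. At a point $g'\in\mathbb N^d$ with $|g'|\le D-\nu$, the product of the binomial coefficients vanishes unless $g'\ge g$ entrywise and $|g'|\le|g|$. It is therefore $1$ at $g'=g$ and $0$ at every other such point.

Let $P_v=\bigotimes_iP_{\gamma_i}$ for $v\in\cC$. Define a linear map $\pi$ from functionals on $\cP^{\otimes t}$ to $\F^{\cC}$ by $\pi(\theta)=(\theta(P_{v'}))_{v'\in\cC}$. We claim that for every $u=(\xi_1,\dots,\xi_t)\in\cR$ and every $v\in\cC$,
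\begin{equation}\label{eq:unit}
\pi\Bigl(\bigotimes_{i=1}^t\lambda_{\xi_i,\gamma_i}\Bigr)=\mathbf e_v.
\end{equation}
Indeed, consider $v'=((g_i',\nu_i'))_i\in\cC$. If $(\nu_i')_i\ne(\nu_i)_i$, then $\nu_i>\nu_i'$ for some $i$, because both sequences sum to $L$. In that case $\lambda_{\xi_i,\gamma_i}(P_{\gamma_i'})=0$. If the two sequences are equal, then $\lambda_{\xi_i,\gamma_i}(P_{\gamma_i'})$ is $1$ when $g_i=g_i'$ and $0$ otherwise. This proves~\eqref{eq:unit}.

\paragraph{The row spaces}
For $u=(\xi_i)_i$, consider the tensor products that take one element from each $\xi_i$-basis. Let $\hat E_u$ be the span of those whose orders add up to at most $L-\tau$, and let $E_u=\pi(\hat E_u)$. These products correspond to the elements of $\Gamma^t$ of order at most $L-\tau\le\mu t-\tau/2$. By Hoeffding's inequality and~\eqref{eq:columns}, for large $t$,
\[
\dim E_u\le|\Gamma|^t\exp\Bigl(-\frac{t}{2d^2D^2}\Bigr)
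\le C\exp\Bigl(-\frac{t}{4d^2D^2}\Bigr)=CR^{-c}.
\]

\paragraph{The column spaces}
For $v\in\cC$ and $S\subseteq[t]$, consider the functions of $u$ that depend only on
\[
(\langle\xi_i,g_i\rangle)_{i\in[t]}\qquad\text{and}\qquad(\xi_i)_{i\in S}.
\]
Let $W_v$ be the sum of these spaces over all $S$ with $|S|\le3\tau$. Since $2D\le a^2$,
\[
\dim W_v\le2^t(aD)^t(a^d)^{3\tau}\le a^{6t}=R^{6/d}.
\]

\paragraph{The decomposition}
The vectors $x$ that admit a decomposition~\eqref{eq:split} form a linear space. It therefore suffices to treat products $x_u=\prod_if_i(\xi_i)$, which include the indicators of single rows. Fix $v$. By~\eqref{eq:unit}, $x_u\mathbf e_v$ is the image under $\pi$ of
\[
\bigotimes_{i=1}^tf_i(\xi_i)\lambda_{\xi_i,\gamma_i}.
\]
In each coordinate that is not low, use Lemma~\ref{lem:local} to write the factor as $\omega_i+r_i$. Here $\omega_i\in F_{\xi_i}(\nu_i)$ depends on $u$ only through $\langle\xi_i,g_i\rangle$, and $r_i\in F_{\xi_i}(\nu_i-1)$ depends on $u$ only through $\xi_i$. Leave each low factor as it is; it lies in $F_{\xi_i}(\nu_i)$. Expand the product, and index its terms by the set $T$ of coordinates in which $r_i$ is chosen.

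If $|T|\ge\tau$, the term is a combination of basis products of total order at most $L-\tau$, so it lies in $\hat E_u$. Let $\phi_{uv}$ be the image under $\pi$ of the sum of these terms.

If $|T|<\tau$, let $S$ consist of $T$ and the low coordinates, so that $|S|\le3\tau$. The term depends on $u$ only through the inner products $\langle\xi_i,g_i\rangle$ and the $\xi_i$ with $i\in S$. Every coordinate of its image under $\pi$ is thus a function in $W_v$. Let $\psi_{uv}$ be the image of the sum of these terms.
\end{proof}

All machines compute the same bases of the spaces $E_u$ and $W_v$, which do not depend on $x$. Given $x$, they also compute the same decomposition~\eqref{eq:split}.

\begin{lemma}\label{lem:sketch}
For $x\in\F^{\cR}$ and $A\in\F^{\cR\times\cC}$ there are sketches with the following properties.
\begin{enumerate}
\item The sketch of row $u$ is a vector in $E_u$, computed from $x$ and that row.
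\item The sketch of column $v$ consists of at most $R^{6/d}$ words, computed from that column alone.
\item The product $x^{\top}A$ is the sum of the row sketches and a \emph{correction} vector, which is computed from $x$ and the column sketches.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying~\eqref{eq:split} by $A_{uv}$ and summing gives
\[
x^{\top}A=\sum_u\Bigl(\sum_vA_{uv}\phi_{uv}\Bigr)+\sum_v\Bigl(\sum_uA_{uv}\psi_{uv}\Bigr).
\]
The sketch of row $u$ is $\sum_vA_{uv}\phi_{uv}\in E_u$. The sketch of column $v$ lists $\sum_uf(u)A_{uv}$ for all $f$ in the basis of $W_v$. Each coordinate of $\sum_uA_{uv}\psi_{uv}$ is a linear combination of these numbers, with coefficients determined by $x$.
\end{proof}

\subsection{Analysis of the Time Complexity}\label{sec:time}

\begin{theorem}\label{thm:main}
For every fixed $0<\eps\le1/2$ there is $\delta_0>0$ such that the following holds for $n^{1/2+\eps}\le k\le n$ and every balanced partition. After $O(\log n)$ rounds of preprocessing, neighborhood sums can be computed deterministically by $O(1)$ exchanges of load $\tilde O(n^{1-\delta_0})$. In particular, they can be computed in $\tilde O(n^{1-\delta_0}/k)$ rounds.
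\end{theorem}

\begin{proof}
We may assume that $n$ is large in terms of $\eps$. Apply Lemma~\ref{lem:slots}, so that each machine has $N=\tilde O(n^{1/2-\eps})$ rows and columns. Let $d=\lceil12/\eps\rceil$, and let $t$ be the largest multiple of $d$ for which $R=a^{dt}\le n^{1/2-\eps/4}$. Then $R=\Theta(n^{1/2-\eps/4})$ and $R\le k$. With $s=R^{6/d}\le n^{\eps/4}$, we have
\begin{equation}\label{eq:parameters}
R\le C,\qquad RC\le R^{2+3/d}\le n,\qquad Ns/R=\tilde O(n^{-\eps/2}).
\end{equation}

Split the machines into $O(k/R)$ \emph{groups}, each identified with $\cR$. Split the columns into $\tilde O(n/C)$ \emph{batches}, each identified with $\cC$. Pad the last group and the last batch with zeros. A group, a batch, and an index $j\in[N]$ define an $R\times C$ \emph{block} of $A$, made from the $j$-th row of each machine in the group. The blocks partition $A$, and we apply Lemma~\ref{lem:sketch} to each.

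Every group--batch pair gets a \emph{row proxy}, and every block gets a \emph{column proxy}. Both kinds are assigned to the machines in round-robin order. The algorithm is as follows.
\begin{enumerate}
\item Each machine sends its $N$ entries of $x$ to all machines in its group.
\item For each batch, a machine in position $u$ of its group adds the sketches of its $N$ rows. They all lie in the same space $E_u$, so their sum takes at most $CR^{-c}$ words. It sends this sum to the row proxy, which adds the vectors that it receives.
\item Each column proxy receives the $R$ entries of $x$ and the $C$ column sketches of its block. It computes the correction for the block.
\item Each proxy sends the $C$ coordinates of its vector to the owners of the respective columns, which add what they receive.
\end{enumerate}
The result is $x^{\top}A$ by Lemma~\ref{lem:sketch}. The communication pattern does not depend on $x$ or $A$, so each step is an exchange. It remains to bound the loads.

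Step~1 has load $NR=\tilde O(n^{1-\eps})$.

In Step~2 a machine sends $\tilde O(nR^{-c})$ words. Since $RC\le n$, it is the row proxy of $\tilde O(n/(RC))$ pairs. For each of them it receives at most $RCR^{-c}$ words, and in Step~4 it sends $C\le RCR^{-c}$ words. This load is again $\tilde O(nR^{-c})$.

In Step~3 a machine sends each of its entries of $x$ once per batch, for a total of $\tilde O(Nn/R)$ words. Each of its columns lies in $O(Nk/R)=\tilde O(n/R)$ blocks, so its column sketches take $\tilde O(Nns/R)$ words. It is the column proxy of $\tilde O(Nn/(RC))$ blocks, each of which involves $O(Cs)$ words in Steps~3 and~4. Finally, in Step~4 it receives $\tilde O(n/R)$ words for each of its columns. By~\eqref{eq:parameters}, each of these totals is $\tilde O(n^{1-\eps/2})$.

Since $R=\Omega(n^{1/3})$ and $c<\eps$, we can take $\delta_0=c/3$. The bound on the number of rounds follows from Lemma~\ref{lem:route}.
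\end{proof}

\section{Applications}\label{sec:applications}

Throughout this section $\eps$ is fixed, $k\ge n^{1/2+\eps}$, and $\delta=\delta_0/3$. Running $q$ instances of neighborhood sums in parallel takes $O(1)$ exchanges of load $\tilde O(qn^{1-\delta_0})$. Thus $\tilde O(n^{2\delta})$ parallel instances take $\tilde O(n^{1-\delta}/k)$ rounds.

To process data that is already sparse we use a standard simulation, whose proof is in the Appendix.

\begin{lemma}\label{lem:pram}
A concurrent-read concurrent-write PRAM computation with $P$ processors, $k\le P\le n^{O(1)}$, and $\polylog n$ steps can be simulated deterministically in $\tilde O(P/k^2)$ rounds, provided that each machine holds $\tilde O(P/k)$ input words and needs $\tilde O(P/k)$ output words.
\end{lemma}

\subsection{Connectivity and Minimum Spanning Tree}

We implement Bor\r{u}vka's algorithm. Appending the endpoint IDs to the weights makes them distinct, and we may take them to be integers $w(e)\in[0,2^B)$ with $B=O(\log n)$.

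We start with a familiar filtering step (compare~\cite{Kor16}). Every two machines keep only the minimum spanning forest of the edges between them, and every machine does the same with its internal edges. This needs no communication, and by the cycle property it preserves the minimum spanning forest of $G$. Afterwards, the degrees of the vertices of any machine add up to $\tilde O(n)$.

\begin{lemma}\label{lem:outgoing}
Suppose that every vertex $v$ of the filtered graph has a label $\ell_v\in[n]$. In $\tilde O(n^{1-\delta}/k)$ rounds, every vertex can deterministically find its lightest edge to a vertex with a different label, or learn that there is none.
\end{lemma}

\begin{proof}
The vertices perform binary searches on the weight, in parallel. In each of the $O(B)$ steps there is a common level $j$, and each vertex $v$ has its own integer $I_v\in[0,2^B)$. Writing $w_j(e)=\lfloor w(e)/2^j\rfloor$, it suffices for $v$ to compute
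\[
\sigma_v=\sum_{u:\ w_j(uv)=I_v}(\ell_u-\ell_v)^2,
\]
since $\sigma_v>0$ exactly when this weight interval contains an edge of the required kind. The difficulty is that the neighbors of $v$ do not know $I_v$.

Take the first $K=\lceil n^\delta\rceil$ primes, each of which is $\tilde O(K)$. For each such prime $q$ and each residue $r$, consider the edges with $w_j(e)\equiv r\pmod q$. Both endpoints of an edge know whether it is in this set. Two neighborhood sums over the set, with values $\ell_u$ and $\ell_u^2$, let each $v$ compute the sum of $(\ell_u-\ell_v)^2$ over its edges in the set. This requires $\tilde O(n^{2\delta})$ parallel instances in all.

Call an edge $e$ at $v$ \emph{false for $q$} if $w_j(e)-I_v$ is a nonzero multiple of $q$. An edge is false for at most $B$ primes. So $v$ can choose a prime $q$ for which at most $B\deg(v)/K$ of its edges are false. It reads the labels of their other endpoints, and subtracts their contributions from its sum for the residue $I_v\bmod q$. This gives $\sigma_v$.

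Each machine makes $\tilde O(n^{1-\delta})$ read requests. Lemma~\ref{lem:pram}, with $P=\tilde O(kn^{1-\delta})$, serves them within the stated time.
\end{proof}

\begin{theorem}\label{thm:mst}
For $k\ge n^{1/2+\eps}$, the connected components and a minimum spanning forest of any graph can be computed deterministically in $\tilde O(n^{1-\delta}/k)$ rounds. Every vertex learns a label of its component, and every forest edge is output by some machine.
\end{theorem}

\begin{proof}
Initially each vertex is labeled by its ID. In each phase, apply Lemma~\ref{lem:outgoing}. This yields at most $n$ candidate edges, stored evenly. A PRAM with $\tilde O(n)$ processors selects the lightest candidate for each label, and then relabels the vertices by the components of the edges selected so far. Both tasks take polylogarithmic time deterministically, by sorting and by~\cite{SV82}, so Lemma~\ref{lem:pram} applies. The selected edges belong to the minimum spanning forest by the cut property. Each phase at least halves the number of components that have an outgoing edge, and hence $O(\log n)$ phases suffice.
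\end{proof}

The output convention is that of~\cite{PRS16}. If both endpoints had to output each tree edge, $\tilde\Omega(n/k)$ rounds would be necessary~\cite{KNPR15}.

\subsection{Maximal Independent Set and Maximal Matching}

We derandomize Luby-style sampling~\cite{Lub86} by repeated halving, in the spirit of the gradual rounding of~\cite{FGGKR23}. The potential function is chosen so that it can be evaluated by neighborhood sums.

\begin{theorem}\label{thm:mis}
For $k\ge n^{1/2+\eps}$, an MIS and a maximal matching of any graph can be computed deterministically in $\tilde O(n^{1-\delta}/k)$ rounds. Every vertex learns whether it is in the MIS, and learns its partner if it is matched.
\end{theorem}

\begin{proof}
Initially all vertices are \emph{active}. Let $G'$ be the subgraph induced by the active vertices, and let $\Delta$ be a power of two that bounds its degrees. Let $H$ be the set of vertices of degree greater than $\Delta/2$ in $G'$. We show how to deactivate at least $|H|/64$ vertices of $H$ using polylogarithmically many neighborhood sums. Degrees never increase, so after $O(\log n)$ such iterations $H$ is empty and $\Delta$ can be halved. When no edges remain, the matching is maximal. For MIS, we then add the remaining active vertices.

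The \emph{candidates} are the vertices of $G'$ for MIS, and its edges for matching. A vertex \emph{covers} its neighbors, and an edge covers its endpoints. Two distinct candidates \emph{conflict} if they are adjacent vertices, or edges with a common endpoint. For a set $S$ of candidates, let $\alpha_v$ be the number of members of $S$ that cover $v$. Let $\chi_v$ be the number of ordered conflicting pairs in $S$ whose first member covers $v$. Put
\[
\alpha(S)=\sum_{v\in H}\alpha_v,\qquad
\beta(S)=\sum_{v\in H}\bigl(\alpha_v(\alpha_v-1)+\chi_v\bigr).
\]
With $J=\log_2(16\Delta)$ and $\theta=1/(2J)$, define
\[
\Theta_j(S)=2^{-j}\alpha(S)-4^{-j}(1+\theta)^j\beta(S)\qquad(0\le j\le J).
\]
For the set of all candidates we have $\alpha\ge\Delta|H|/2$ and $\beta\le3\Delta\alpha$. Since $(1+\theta)^J<2$, this set has $\Theta_J\ge|H|/64$.

Encode the names of the candidates in a binary code of length $\polylog n$, in which distinct codewords agree on at most a $(1+\theta)/2$ fraction of the positions~\cite{AGHP92}. A \emph{test} consists of a position and a bit, and it retains the candidates whose codeword has that bit in that position. A uniformly random test retains a given candidate with probability $1/2$, and two distinct candidates with probability at most $(1+\theta)/4$. Now $\alpha$ counts single candidates and $\beta$ counts pairs of distinct candidates. Hence some test retains a subset $S'\subseteq S$ with $\Theta_{j-1}(S')\ge\Theta_j(S)$. We find one by trying all tests.

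After $J$ steps we have a set $S$ with $\alpha(S)-\beta(S)\ge|H|/64$. A vertex of $H$ contributes $\alpha_v(2-\alpha_v)-\chi_v\le1$ to this difference. Its contribution is positive only if it is covered by a member of $S$ that conflicts with no other member. We add all such conflict-free members to the solution. We then deactivate the vertices that they cover and, for MIS, the chosen vertices themselves. This removes at least $|H|/64$ vertices of $H$.

It remains to implement these operations. Degrees in $G'$ take one neighborhood sum. For MIS, $\alpha_v$ is the sum of the indicator $\mathbf 1_S(u)$ over the neighbors $u$ of $v$, and $\chi_v$ is the sum of $\mathbf 1_S(u)\alpha_u$. A vertex of $S$ is conflict-free exactly when $\alpha_v=0$, and one more sum informs its neighbors.

For matching, let $A$ be the adjacency matrix of the edges of $G$ that pass all tests so far. Its entries are known to both endpoints. Let $x$ indicate the active vertices. For active $v$,
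\[
\alpha_v=\sum_ux_uA_{uv},\qquad
\chi_v=\alpha_v(\alpha_v-1)+\sum_ux_u(\alpha_u-1)A_{uv}.
\]
The vertex is matched exactly when $\alpha_v=1$ and $\chi_v=0$, and its partner is then $\sum_uu\,x_uA_{uv}$. In both problems, a total over $H$ takes one round in which the machines broadcast their subtotals.
\end{proof}

\subsection{Approximate Single-Source Distances}

One neighborhood sum advances a breadth-first search (BFS) by one layer. To handle graphs of large diameter, we build a depth-limited version of the emulator of Thorup and Zwick~\cite{TZ06}. We then use the following result of~\cite{RGHZL22}: for fixed $\zeta>0$, a deterministic PRAM algorithm computes $(1+\zeta)$-approximate single-source distances in an undirected $m$-edge graph with polynomially bounded weights, in polylogarithmic time and $\tilde O(m+n)$ work.

\begin{theorem}\label{thm:sssp}
For $k\ge n^{1/2+\eps}$ and every fixed $0<\zeta\le1$, a randomized algorithm computes $(1+\zeta)$-approximate distances from a given source in any unweighted undirected graph in $\tilde O(n^{1-\delta}/k)$ rounds, w.h.p.
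\end{theorem}

\begin{proof}
Let $\kappa=\lceil1/\delta\rceil$, $Q=4\lceil2/\zeta\rceil$, and $h=Q^\kappa$; all are constants. Put $S_0=[n]$ and $S_\kappa=\emptyset$. For $0<i<\kappa$, form $S_i$ by keeping each vertex of $S_{i-1}$ independently with probability $n^{-1/\kappa}$. Let $r_i(v)=\dist(v,S_i)$. W.h.p., for all $v$ and $i<\kappa$, at most $b=O(n^{1/\kappa}\log n)$ vertices of $S_i$ are at distance less than $r_{i+1}(v)$ from $v$. For $i<\kappa-1$ this holds because one of the $b$ nearest is sampled, and for $i=\kappa-1$ because $|S_i|\le b$.

The emulator $H$ has the following edges for each $v$ and $i<\kappa$, each weighted by the distance in $G$ between its endpoints. If $r_i(v)\le h$, then $v$ is joined to one nearest vertex of $S_i$, its \emph{pivot}. Also, $v$ is joined to every $s\in S_i$ with $\dist(v,s)<r_{i+1}(v)$ and $\dist(v,s)\le h$.

\paragraph{Construction}
Run $h$ steps of BFS from each $S_i$. A newly reached vertex copies the pivot of a neighbor in the previous layer. For this, the vertices of that layer sample themselves at each rate $2^{-q}$, $0\le q\le\lceil\log_2n\rceil$, with $O(\log n)$ repetitions. Two sums give the number of sampled neighbors and the sum of their pivots. W.h.p.\ the number is $1$ in some trial.

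For $j<r_{i+1}(v)$, let $B_j(v)$ be the set of vertices of $S_i$ within distance $j$ of $v$. If $j+1<r_{i+1}(v)$, then $B_j(u)$ is defined for every $u$ in the closed neighborhood of $v$, and $B_{j+1}(v)$ is the union of these sets. With $2b$ parallel sums, $v$ learns $\sum_u\sum_{s\in B_j(u)}s^e$ for $0\le e<2b$. These are the power sums of a multiset with at most $b$ distinct elements and with multiplicities less than $p$. Since Vandermonde matrices are invertible, they determine the multiset. Thus $h$ steps suffice to find all the edges of $H$ and their weights.

\paragraph{Stretch}
Given $u$, take the least $i$ with $r_{i+1}(u)>Q^{i+1}$. Then $r_i(u)\le Q^i$; let $s$ be the pivot of $u$ in $S_i$. If $\dist(u,v)\le Q^{i+1}/4$, then
\[
\dist(v,s)\le Q^{i+1}/2<r_{i+1}(u)-\dist(u,v)\le r_{i+1}(v).
\]
Hence $v$ is joined to $s$, and $\dist_H(u,v)\le\dist(u,v)+2Q^i$. Cut a shortest path greedily into segments of length $Q^{i+1}/4$, with $i$ determined by the first vertex of the segment. Each full segment has relative error at most $8/Q\le\zeta$. The last segment has additive error at most $2Q^{\kappa-1}\le\zeta h$. So distances greater than $h$ are stretched by at most $1+2\zeta$, and no distance shrinks.

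Each machine holds $\tilde O(n^{1+\delta}/k)$ edges of $H$. By Lemma~\ref{lem:pram}, the algorithm of~\cite{RGHZL22} runs on $H$ in $\tilde O(n^{1+\delta}/k^2)$ rounds, which is within the bound. Distances up to $h$ are found exactly by BFS. Rescaling $\zeta$ completes the proof.
\end{proof}

\section{A Lower Bound for Linear Algorithms}\label{sec:lower}

We now show that no better linear sketch can extend Theorem~\ref{thm:main} to $k\le\sqrt n$. Let $G$ be the complete graph, and fix a partition known to all machines. A deterministic algorithm for neighborhood sums is \emph{linear} if it follows a fixed schedule of messages, each an element of $\F$ of one of two kinds.
\begin{itemize}
\item A \emph{vertex message} is an arbitrary function of the sender's entries of $x$ and of the vertex messages that it has received.
\item An \emph{edge message} is a linear combination of the sender's entries of $A$ and of the edge messages that it has received. The coefficients may depend arbitrarily on its entries of $x$ and on the vertex messages that it has received.
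\end{itemize}
Outputs are formed in the same way as edge messages. The algorithm of Theorem~\ref{thm:main} is linear, and so is the $\tilde O(n/k)$-round algorithm that broadcasts $x$.

\begin{theorem}\label{thm:lower}
Let $2\le k\le\sqrt n$, and suppose that every machine is home to at least $n/(2k)$ vertices, as holds w.h.p.\ for a random partition. Every linear algorithm for neighborhood sums takes $\tilde\Omega(n/k)$ rounds.
\end{theorem}

\begin{proof}
Suppose that each machine sends and receives at most $B$ messages. It suffices to prove $B=\Omega(n)$.

Let $h=\lfloor k/2\rfloor$ and $N=\lfloor n/(2k)\rfloor$. Choose $h$ row machines, $h$ other column machines, and $N$ vertices on each. Restrict $x$ to vectors $x_i\in\F^N$ on the row machines. Restrict $A$ to the $N\times N$ blocks $A_{ij}$ between row machine $i$ and column machine $j$. For any $y_1,\dots,y_h\in\F^N$, the quantity $\sum_{i,j}x_i^{\top}A_{ij}y_j$ is a linear combination of outputs.

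The \emph{own part} of an edge message or output is the part that involves the machine's entries of $A$ directly. Expanding the received messages recursively writes the quantity above as a linear combination of own parts. Group these by machine and compare the coefficients of $A_{ij}$. We obtain matrices, depending on $x$ and $y$, with
\begin{equation}\label{eq:shares}
\Phi_{ij}+\Psi_{ij}=x_iy_j^{\top},
\end{equation}
where $\Phi_{ij}$ comes from row machine $i$ and $\Psi_{ij}$ from column machine $j$.

Let $U_i=(x_i,(\Phi_{ij})_j)$ and $V_j=(y_j,(\Psi_{ij})_i)$. Given $x_i$, the value of $U_i$ is determined by at most $B$ received vertex messages and the coefficients of at most $B$ own parts. So it has at most $p^{2B}$ possibilities. The same holds for $V_j$ given $y_j$, because the own parts of the outputs have the entries of $y_j$ as their coefficients.

Choose $x$ and $y$ uniformly and independently, and measure entropy in base $p$. The $y_j$ are independent, so $\sum_jI(U_i;y_j)\le I(U_i;y)\le2B$. Likewise $\sum_iI(V_j;x_i)\le2B$. Hence we can fix $i,j$ with
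\[
I(U_i;y_j)+I(V_j;x_i)\le4B/h.
\]

Let $T=\lfloor N/2\rfloor$. Form a Markov chain $U^0,V^1,U^1,\dots,V^T,U^T$ in which each adjacent pair has the joint law of $U_i$ and $V_j$. Let $x^s$ and $y^s$ be the first components of $U^s$ and $V^s$. By the Markov property, the entropy of $y^s$ given all earlier vectors is at least $N-I(U_i;y_j)$. That of $x^s$ is at least $N-I(V_j;x_i)$. So the law of $(x^0,y^1,x^1,\dots,y^T,x^T)$ has relative entropy at most $4TB/h$ with respect to the uniform law.

Consider
\[
Z=\sum_{s=1}^T(x^s-x^{s-1})(y^s)^{\top}.
\]
By~\eqref{eq:shares} this sum telescopes to $\Phi_{ij}(U^T)-\Phi_{ij}(U^0)$. Therefore $H(Z)\le4B+2N$.

Suppose instead that all the vectors were uniform and independent. The $y^s$ would then have rank $T-r$ with probability at most $\binom Trp^{-r(N-T)}$. Given such $y^s$, the matrix $Z$ would be uniform on a space of dimension $N(T-r)$. Each value of $Z$ would thus have probability at most
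\[
\sum_{r=0}^T\binom Trp^{-r(N-T)-N(T-r)}\le2^Tp^{-T(N-T)}\le p^{-T(N-T-1)}.
\]
Relative entropy does not increase under a function, so under the actual law
\[
4B+2N\ \ge\ H(Z)\ \ge\ T(N-T-1)-4TB/h.
\]
This gives $B=\Omega(\min\{N^2,Nh\})$, which is $\Omega(n)$ for $k\le\sqrt n$.
\end{proof}

\section{Conclusions}

With at least $n^{1/2+\eps}$ machines, superlinear speed-up requires neither randomness nor a problem about cuts. Two questions stand out. The first is how large the speed-up can be, since our $\delta$ is tiny and we see no reason to think it optimal. The second concerns $k\le\sqrt n$. Theorem~\ref{thm:lower} excludes our method there, but not nonlinear ones. Does deterministic connectivity require $\tilde\Omega(n/k)$ rounds in that range?

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:pram}}

\begin{proof}
The computation touches $\tilde O(P)$ memory cells. Keep them in an array of (address, value) records, padded to a fixed length and divided evenly among the machines. Divide the processors evenly as well.

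To simulate one step, append a request record for each processor. Sort the array by address, placing the record of a cell before the requests for it. Batcher's sorting network does this in $O(\log^2n)$ layers of comparisons between fixed positions. Next, copy the value of each cell along its run of read requests by doubling. This takes $O(\log n)$ steps, in the $j$-th of which position $i$ communicates with position $i+2^j$. Concurrent writes are resolved within each run in the same way. A second sort returns the requests to their processors.

Each of these polylogarithmically many operations is an exchange of load $\tilde O(P/k)$. The claim follows from Lemma~\ref{lem:route}.
\end{proof}

\end{document}
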